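# Removing Gradient Scarcity by Initialization in Bilevel Graph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When edge weights are learned by bilevel optimization with Laplacian regularization, edges far from the labelled nodes can receive exponentially small hypergradients. We ask whether this *gradient scarcity* is forced by the graph or can be removed by choosing the initial weights. The answer is governed by the *contrast* $\kappa$, the usable ratio between the largest and the smallest weight. Every 2-connected graph with $m$ edges has a random initialization of contrast $O(m^{2+\varepsilon})$ under which, with high probability, every edge receives an inverse-polynomial hypergradient. This initialization uses neither the labels nor their positions. The exponent $2$ is optimal: for $\kappa=m^\theta$ with $0<\theta<2$, the best guarantee for the least supervised edge is $\exp(-m^{1-\theta/2+o(1)})$. Under stronger regularization, the guarantees extend to all connected graphs and all edges whose hypergradient is not identically zero.

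## I. Introduction

Graph-based semi-supervised learning is only as good as its graph, so edge weights are often learned from held-out labels. Ghanem, Vaiter and Keriven [1] showed that this supervision may fail to reach distant edges. With a graph neural network (GNN), these edges receive zero hypergradients. With Laplacian regularization, their hypergradients are damped exponentially with the distance to the labels.

The remedies tested in [1] add edges, add a penalty, or share parameters between edges. Each of them changes the learning problem. For GNNs some change is needed, since the zeros occur for all weights. The Laplacian damping rate, however, depends on the weights, which the experiments of [1] initialize independently and uniformly. This suggests a question: *can the initialization alone bring supervision to every edge, and how wide a range of weights does it take?*

### A. Laplacian regularization

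Let $\mathcal G=(V,E)$ be a simple connected graph with $n\ge3$ nodes and $m$ edges. For an edge $e=ij$, let $d_e=\delta_i-\delta_j\in\mathbb R^V$. Positive weights $A$ define the Laplacian $L(A)=\sum_eA_ed_ed_e^\top$.

Labels $y_i\in[0,1]$ are given on disjoint nonempty sets $V_{tr}$ and $V_{out}$, with diagonal selection matrices $S$ and $S_{out}$. We assume that some two training labels differ by at least $1/m$. The predictions are

$$Y(A)=\arg\min_Y\ \frac{\|S(Y-y)\|^2}{|V_{tr}|}+\frac\lambda m\,Y^\top L(A)Y.\tag{1}$$

### B. Edge refinement and contrast

Edge refinement minimizes $F_{out}(A)=\|S_{out}(Y(A)-y)\|^2/|V_{out}|$ over $A\in[a,b]^E$. We measure the supervision of an edge by the dimensionless hypergradient

$$\Gamma_e(A)=A_e\,\frac{\partial F_{out}}{\partial A_e}.$$

Two ratios limit what an initialization can do. One is $b/a$. The other is $\nu=\lambda b|V_{tr}|/m$, the strength in (1) of the heaviest admissible edge relative to a label. We say that contrast $\kappa$ is *available* if $\kappa\le\min(b/a,\nu)$. We then write

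$$A=\frac b\kappa\,c,\qquad c\in[1,\kappa]^E,\qquad \alpha=\frac\kappa\nu\le1,\qquad M=L(c)+\alpha S.$$

Solving (1) and differentiating gives

$$Y=\alpha M^{-1}Sy,\qquad Z=M^{-1}S_{out}(Y-y),\qquad \Gamma_e=-\frac{2c_e}{|V_{out}|}(d_e^\top Y)(d_e^\top Z).\tag{2}$$

An edge is *active* if it lies on a simple path between two training nodes. A *block* is a maximal 2-connected subgraph or a cut edge. The *projection* of a node on a block is the nearest node of that block. By Menger's theorem, the edges of a block are active exactly when two training nodes have different projections on it. Otherwise $Y$ is constant on the block, and its hypergradients vanish for all weights. In a 2-connected graph every edge is active.

### C. Contributions

In this summary, $\nu$ is at most polynomial in $m$.

**We prove that contrast $O(m^{2+\varepsilon})$ removes exponential scarcity.** We construct a distribution of weights from the graph alone, which can be sampled in polynomial time. For each labelling of a 2-connected graph, it gives $|\Gamma_e|\ge m^{-C}$ on all edges with high probability. If $\nu$ is larger by a factor $2n^2$, the same holds for the active edges of any connected graph (Theorem 2).

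**We determine the effect of a smaller contrast.** At contrast $\kappa$, we achieve

$$\log(1/|\Gamma_e|)\le C\big(1+m^{1+\varepsilon}/\sqrt\kappa\big)\log m$$

on all these edges (Theorem 3). On a ladder, no admissible weights improve on the order $m/\sqrt\kappa$ by more than a logarithmic term, even if they are chosen knowing the labels (Theorem 4).

**We prove a new fact about electrical networks.** Every 2-connected graph has polynomially bounded conductances for which a unit current applied across any edge sends an inverse-polynomial current through every other edge (Theorem 1).

## II. Related work

Bilevel graph learning was developed in [2]. Fatemi et al. [3] identified starved edges in GNNs and added a self-supervised loss, and Lu et al. [4] restored connections to labelled nodes. For the Laplacian model, [1] proves an upper bound proportional to $(1-\mu)^{q+k}$. Here $q$ and $k$ are the distances to $V_{tr}$ and $V_{out}$, and $1/\mu$ is the condition number of $M$. We know of no earlier inverse-polynomial lower bound for the hypergradients of all edges of a general graph.

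The closest result on choosing weights is due to Abrams and Kenyon [5]. For given boundary values, they realize arbitrary positive edge energies of one harmonic function by suitable conductances. Formula (2) involves two functions with different sources, and we control both without knowing the sources and within a prescribed range of weights. A related effect occurs in graph drawing, where barycentric embeddings can have exponentially small resolution [6].

Schild, Rao and Srivastava [7] bounded the entrywise absolute value of the transfer current matrix from above, and the optimal order was obtained in [8]. Theorem 1 bounds each entry from below, for designed weights.

Several of our tools are adaptations. Lemma 1 combines path and cycle separators [9], [10] with a rerouting argument in the style of Tutte [11]. Fractional moments and rank-one resampling are familiar from Anderson localization [12], where they are used to prove decay. Lemma 6 is a form of the classical minimum modulus estimate. Theorem 4(ii) uses the method of Demko, Moss and Smith [13].

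## III. Transfer currents on 2-connected graphs

Fix $\varepsilon\in(0,1]$ and set $\kappa_0=64(2m)^{2+\varepsilon}$. Unless stated otherwise, $C$ denotes a constant that depends only on $\varepsilon$ and may change from line to line.

In this section $M=M(c)=L(c)+D$, where $D\neq0$ is diagonal with entries in $[0,1]$. Define

$$\Pi_{ef}(c)=\sqrt{c_ec_f}\;d_e^\top M^{-1}d_f .$$

Since $L(c)\preceq M$, we have $0\preceq\Pi\preceq I$. In particular $|\Pi_{ef}|\le1$.

**Theorem 1.** *Let $\mathcal G$ be 2-connected. There are weights $w\in[1,\kappa_0/2]^E$, depending only on $\mathcal G$ and $\varepsilon$, with the following property. Let $c_e=w_e(1+x_e)$, where the $x_e$ are independent and uniform on $[0,1]$. Then for every $D$ and all edges $e,f$,*

$$\mathbb E\,|\Pi_{ef}(c)|^{-1/2}\le m^{C}.$$

If $D$ has a single nonzero entry, then for $e\ne f$ the number $-\Pi_{ef}^2$ is the covariance of the two edges in the weighted random spanning tree [14, Ch. 4]. Hence one weighting makes all these covariances at most $-m^{-C}$.

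The proof joins any two edges by a chain of $O(\log m)$ well-coupled edges. It then shows that random weights prevent the contribution of this chain from being cancelled.

### A. Electrical facts

View $c$ as conductances, and join each node $v$ to a ground node by a *leak* of conductance $D_{vv}$. Then $M^{-1}d_e$ is the potential of a unit current between the ends of $e$. Likewise, $M^{-1}\delta_v$ is the potential of a unit current from $v$ to the ground. A unit current from $i$ to $j$ has three properties.

- **(E1)** Every edge carries current at most $1$.
- **(E2)** The voltage across any edge is at most the total resistance $\rho$ of any path from $i$ to $j$.
- **(E3)** Removing edges of total conductance $\gamma$, while keeping $i$ and $j$ connected, changes the current in each remaining edge by at most $\gamma\rho$.

The first two are standard [14, Ch. 2–3]. For (E3), the removed edges carried total absolute current at most $\gamma\rho$, by (E2). On the remaining network, the difference of the two flows is therefore an electrical flow whose sources have total mass at most $\gamma\rho$. Decompose it into two-terminal currents and apply (E1).

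### B. A balanced ear decomposition

Let $H$ be a subgraph with at least two nodes. A *piece* of $H$ is either a single edge outside $H$ with both ends in $H$, or the set of all edges meeting a component $W$ of $\mathcal G-V(H)$. Its *interior* is $W$, empty in the first case. Its *attachments* are its nodes in $H$. By 2-connectivity, each piece has at least two attachments.

**Lemma 1.** *Let $X$ be a piece of $H$ with interior $W$, and let $v$ be an attachment. There is a path $P\subseteq X$ from $v$ to another attachment, with inner nodes in $W$, such that every piece of $H\cup P$ contained in $X$ has at most $|X|/2$ edges and is attached to an inner node of $P$.*

*Proof.* If $X$ is a single edge, take $P=X$. Otherwise consider all paths $P=v_0\dots v_k$ in $X$ from $v_0=v$ to another attachment, with inner nodes in $W$. Each has an inner node. Since $W$ is connected, every piece of $H\cup P$ contained in $X$ is attached to an inner node of $P$.

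Choose $P$ so that the largest such piece $X'$ is as small as possible, and suppose that $|X'|>|X|/2$. Give index $i$ to $v_i$, and index $k$ to all attachments of $X$ other than $v$. The attachments of $X'$ have at least two different indices, because one of them is an inner node. Take two of these indices $i<j$ with no other in between. Replace $v_i\dots v_j$ by a path through $X'$ from $v_i$ to an attachment of index $j$.

The new path $\tilde P$ is admissible, and all attachments of $X'$ still lie in $H\cup\tilde P$. Thus each piece of $H\cup\tilde P$ in $X$ is either a proper subset of $X'$ or disjoint from $X'$. In both cases it is smaller than $X'$, a contradiction. ∎

Repeating this rerouting finds $P$ in at most $|X|$ steps.

We now build a rooted tree of paths, called *ears*. The root is an arbitrary edge $e_\star$, both of whose ends count as inner nodes. For the root $P$, set $H_P=P$, $X_P=E$, $W_P=V$ and $s_P=2m$.

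Given an ear $P'$, consider each piece $X\subseteq X_{P'}$ of $H_{P'}$. Choose an attachment $v$ that is an inner node of $P'$, and apply Lemma 1. The resulting path $P$ is a child of $P'$. Set

$$v_P=v,\qquad X_P=X,\qquad s_P=|X|,\qquad H_P=H_{P'}\cup P,$$

and let $W_P$ be the interior of $X$. Then $s_P\le s_{P'}/2$.

Write $Q\le P$ if $Q$ is $P$ or a descendant of $P$. The ears partition $E$. The set $X_P$ is the union of the ears $Q\le P$, and $W_P$ is the set of their inner nodes.

Let $h_P$ be the last edge of a non-root ear $P$, and let $T$ be the set of all edges not of this form. The construction has three consequences.

1. $T\cap H_P$ is a spanning tree of $H_P$, and $T$ is a spanning tree of $\mathcal G$.
2. For a non-root ear, $T\cap X_P$ is a tree on $W_P\cup\{v_P\}$, and every edge meeting $W_P$ lies in $X_P$. In particular $|W_P|\le s_P$, which also holds for the root.
3. The path in $T\cap H_{P'}$ from $v_P$ to the other end of $P$ starts with an edge of $P'$. We call this edge $g_P$.

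For $g\in P\cap T$, let $s(g)=1+\sum s_Q$, where the sum is over the children $Q$ of $P$ with $g_Q=g$. Thus $\sum_{g\in P\cap T}s(g)\le s_P$. The weights of Theorem 1 are

$$w(h_P)=32\,s_P^{1+\varepsilon},\qquad w(g)=32\,\frac{s_P^{2+\varepsilon}}{s(g)}\quad(g\in P\cap T).\tag{3}$$

They lie in $[1,\kappa_0/2]$. Since sizes at least halve at each generation,

$$\sum_{g\in T\cap H_P}\frac1{w(g)}\le\frac1{32}\sum_{Q\ge P}s_Q^{-1-\varepsilon}\le\frac1{16}\,s_P^{-1-\varepsilon}.\tag{4}$$

For the same reason, summing over non-root ears, we have for every $t>0$

$$\sum_{Q\le P,\ s_Q\le t}s_Q^{1+\varepsilon}=\sum_{e\in X_P}\ \sum_{\substack{Q\le P,\ s_Q\le t\\ e\in X_Q}}s_Q^\varepsilon\le\frac{s_P\,t^\varepsilon}{1-2^{-\varepsilon}}.\tag{5}$$

### C. Coupling between consecutive ears

Define $\eta\in(0,1)$ by $64\eta^\varepsilon=1-2^{-\varepsilon}$, and let

$$J_P=\{h_Q:\ Q\le P,\ s_Q>\eta s_P\}.$$

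Taking $t=s_P$ in (5) shows that $|J_P|\le C$. A *link* is a pair $(g,h_P)$, where $P$ is a non-root ear and $g\in(P\cap T)\cup\{g_P\}$.

The next lemma shows that a link transmits a large current once boundedly many edges are weakened. This weakening is used only in the proof, so it costs no contrast.

**Lemma 2.** *Let $w\le c\le2w$, let $(g,h_P)$ be a link, and let $P'$ be the parent of $P$. Obtain $c'$ from $c$ by multiplying the weights in $J_P\cup J_{P'}$ by $\eta$. Then*

$$c_g\,|d_g^\top M(c')^{-1}d_{h_P}|\ge\tfrac12 .$$

*Proof.* The weights on $T$ are unchanged. So the left side is the current through $g$ when a unit current is applied across $h_P$ in the network $c'$.

Let $R_P$ consist of the edges $h_Q$ with $Q\le P$ and the leaks at nodes of $W_P$. The leaks have total conductance at most $s_P$. By (5) with $t=\eta s_P$, the edges of $R_P$ outside $J_P$ contribute at most $s_P^{1+\varepsilon}$. By (5) with $t=s_P$ and the inequality $\eta\le\eta^\varepsilon$, so do the edges of $J_P$. Hence $R_P$ has conductance at most $3s_P^{1+\varepsilon}$. Similarly, $R_{P'}$ has conductance at most $3s_{P'}^{1+\varepsilon}$.

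Remove $R_P$. By (4) and (E3), each remaining current changes by at most $3/16$. What is left of $X_P$ is a tree hanging from $v_P$, so every edge of $P\cap T$ now carries current $1$. This settles the case $g\in P\cap T$.

Outside $X_P$, the flow now agrees with the unit current from $v_P$ to the other end of $P$. Both nodes lie in $H_{P'}$. Apply (E3) to this unit current and remove the rest of $R_{P'}$. By (4) for $P'$, the change is again at most $3/16$. The edge $g_P$ is now a cut edge separating the two nodes, so it carries current $1$. Originally it therefore carried at least $5/8$. ∎

### D. Chains and cancellations

Fix weights $c$, with matrix $\Pi=\Pi(c)$, and a set $K$ of $k$ edges. For distinct $e,f\in K$, define

$$\Lambda_K(e,f)=\max\prod_{i=1}^r|\Pi_{e_{i-1}e_i}|,$$

where the maximum is over all sequences $e=e_0,\dots,e_r=f$ in $K$. For $x\in(-1,\infty)^K$, let $c^x$ be obtained by multiplying $c_g$ by $1+x_g$ for $g\in K$. Set

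$$\Phi(x)=\sqrt{c_ec_f}\;d_e^\top M(c^x)^{-1}d_f .$$

**Lemma 3.**

*(i) If $x\in[\eta-1,0]^K$, then $|\Phi(x)|\le(2/\eta)^k\,k!\,\Lambda_K(e,f)$.*

*(ii) If $x$ is uniform on $[0,1]^K$, then $\mathbb E|\Phi(x)|^{-1/2}\le40^k\Lambda_K(e,f)^{-1/2}$.*

*Proof.* Write $\Lambda=\Lambda_K(e,f)$ and $\Delta=\operatorname{diag}(x)$. The Woodbury identity gives

$$\Phi(x)=\Pi_{ef}-\Pi_{eK}(I+\Delta\Pi_{KK})^{-1}\Delta\Pi_{Kf}=\frac{\Psi(x)}{\det(I+\Delta\Pi_{KK})},$$

where, by multilinearity in the rows,

$$\Psi(x)=\det\begin{pmatrix}\Pi_{ef}&\Pi_{eK}\\ \Delta\Pi_{Kf}&I+\Delta\Pi_{KK}\end{pmatrix}=\sum_{U\subseteq K\setminus\{e,f\}}\Big(\prod_{g\in U}x_g\Big)\det\Pi_{(e,U),(f,U)}.\tag{6}$$

(i) Each term of a minor in (6) corresponds to a bijection from $\{e\}\cup U$ to $\{f\}\cup U$. Iterating this bijection from $e$ leads to $f$, so the term has modulus at most $\Lambda$. Thus $|\Psi(x)|\le2^kk!\,\Lambda$. The denominator is at least $\eta^k$, because $0\preceq\Pi\preceq I$.

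(ii) We may assume $\Lambda>0$. We first find a large coefficient of $\Psi$. Choose a sequence from $e$ to $f$ maximizing $\prod_{i=1}^r(|\Pi_{e_{i-1}e_i}|/25)$. It has no repeated element. Put $\pi_j=\prod_{i\le j}|\Pi_{e_{i-1}e_i}|$, with $\pi_0=1$. Since $\Lambda$ is attained by a sequence of fewer than $k$ steps, $\pi_r\ge25^{-k}\Lambda$. Since no shortcut improves our sequence,

$$|\Pi_{e_{i-1}e_j}|\le25^{-(j-i)}\,\pi_j/\pi_{i-1}\qquad(i\le j).\tag{7}$$

Consider the $r\times r$ matrix

$$\Theta_{ij}=5^{\,j-i}\,\frac{\pi_{i-1}}{\pi_j}\,\Pi_{e_{i-1}e_j}.$$

Its diagonal entries are $\pm1$, and $|\Theta_{ij}|\le5^{-|i-j|}$. Above the diagonal this follows from (7), and below it from $\pi_{i-1}\le\pi_j$. The off-diagonal absolute row sums are at most $1/2$, so Gershgorin's theorem gives $|\det\Theta|\ge2^{-r}$. Undoing the scaling, the coefficient in (6) for $U=\{e_1,\dots,e_{r-1}\}$ has modulus $\pi_r|\det\Theta|\ge50^{-k}\Lambda$.

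For real $u,v$ we have

$$\int_0^1|u+vt|^{-1/2}\,dt\le4\max(|u|,|v|)^{-1/2}.$$

Indeed, the integral is always at most $2\sqrt2\,|v|^{-1/2}$, and it is at most $\sqrt2\,|u|^{-1/2}$ when $|v|<|u|/2$. Integrate $|\Psi|^{-1/2}$ one variable at a time, keeping the slope for variables in $U$ and the constant term for the others. This gives $\mathbb E|\Psi|^{-1/2}\le4^k(50^{-k}\Lambda)^{-1/2}$. The denominator is at most $2^k$, which proves (ii). ∎

### E. Proof of Theorem 1

For $e=f$, use $\Pi_{ee}\ge2/\|M\|\ge m^{-C}$. Now let $e\ne f$.

If $e$ belongs to a non-root ear $P$, follow the ancestors of $P$ to form the chain

$$e,\ h_P,\ g_P,\ h_{P'},\ g_{P'},\ \dots,\ e_\star,$$

omitting the first term if $e=h_P$. If $e=e_\star$, the chain has one term. Consecutive terms form links, and there are $O(\log m)$ of them. Form the same chain for $f$.

Let $K$ consist of both chains and the sets $J_P$ of all ears met, including the root. This set is deterministic, and $|K|\le C\log m$. Condition on the variables $x_g$ with $g\notin K$. Let $\bar c$ be the weights obtained by setting the other variables to zero, and compute $\Lambda_K$ at $\bar c$.

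For a link $(g,h_P)$ of either chain, apply Lemma 2, and then Lemma 3(i) to the bounded set $\{g,h_P\}\cup J_P\cup J_{P'}$. We obtain

$$\Lambda_K(g,h_P)\ge C^{-1}\sqrt{w(h_P)/w(g)} .$$

By (3) and $s(g_P)\ge s_P$, the ratios that occur satisfy

$$\frac{w(h_P)}{w(e)}\ge\frac1m,\qquad\frac{w(h_P)}{w(g_P)}\ge\Big(\frac{s_P}{s_{P'}}\Big)^{3},\qquad\frac{w(h_{P'})}{w(g_P)}\ge\frac{s_P}{s_{P'}} .$$

Their product along one chain telescopes and is at least $(2m)^{-5}$. Concatenating sequences along the two chains gives

$$\Lambda_K(e,f)\ge C^{-O(\log m)}(2m)^{-5}\ge m^{-C}.$$

Finally, $c\ge\bar c$ implies $|\Pi_{ef}(c)|\ge|\Phi(x)|$. Lemma 3(ii) bounds the conditional expectation of $|\Pi_{ef}(c)|^{-1/2}$ by $40^{|K|}m^C$, which is polynomial in $m$. This bound is uniform in the conditioning. ∎

## IV. Removing hypergradient scarcity

We return to $M=L(c)+\alpha S$. Apply construction (3) to each 2-connected block, give cut edges the weight $w_e=1$, and draw $c_e=w_e(1+x_e)$ as before. We consider two cases:

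- **(a)** $\mathcal G$ is 2-connected and $\alpha\le1$;
- **(b)** $\mathcal G$ is connected and $\alpha\le1/(2n^2)$.

Set $N=m/\alpha$. It is polynomial in $m$ whenever $\nu$ is.

**Theorem 2.** *Suppose that a contrast $\kappa\ge\kappa_0$ is available and that (a) or (b) holds. Fix any labelled sets and labels as in Section I-A, and let $p\ge1$. With probability at least $1-N^{-p}$, the initialization $A=(b/\kappa)c$ satisfies*

$$|\Gamma_e(A)|\ge N^{-C(p,\varepsilon)}\qquad\text{for every active edge }e.$$

For comparison, the maximum principle gives $Y\in[0,1]^V$, and (E1) gives $c_e|d_e^\top Z|\le|V_{out}|$. Hence all weights satisfy

$$|\Gamma_e|\le2\,|d_e^\top Y|\le2.\tag{8}$$

Theorem 2 therefore places all active hypergradients within a polynomial factor of each other.

In the proof, a random variable $\xi$ is called *large* if for every $p$ there is a constant $C(p,\varepsilon)$ such that $\mathbb P(|\xi|<N^{-C(p,\varepsilon)})\le N^{-p}$. A product of boundedly many large variables is large. So is the smallest modulus among polynomially many large variables.

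We also use the deterministic bound

$$\|M^{-1}\|\le n^2/\alpha\qquad(c\ge1).\tag{9}$$

It holds because each diagonal entry of $M^{-1}$ is an effective resistance to the ground, and so is at most $n-1+1/\alpha$.

### A. Resampling one edge

Fix all weights except that of an edge $f$, and let bars denote values at $x_f=0$. The Sherman–Morrison formula gives

$$M^{-1}=\bar M^{-1}-\tau_f\,w_f\,\bar M^{-1}d_fd_f^\top\bar M^{-1},\qquad M^{-1}d_f=\frac{\bar M^{-1}d_f}{1+x_f\bar\Pi_{ff}},\tag{10}$$

where $\tau_f=x_f/(1+x_f\bar\Pi_{ff})$. Since $0\le\bar\Pi_{ff}\le1$, the conditional density of $\tau_f$ is at most $4$.

**Lemma 4.** *Let $r\in\{1,2\}$, and let $\xi$ and $(\xi_f)_{f\in E}$ be functions of the weights. Suppose that for each $f$, with the other weights fixed, $\xi$ is a polynomial in $\tau_f$ of degree at most $r$. Suppose that its coefficient of $\tau_f^r$ has modulus at least $|\xi_f|$ for every value of $x_f$. If $\max_f|\xi_f|$ is large, then so is $\xi$.*

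*Proof.* A monic polynomial of degree $r$ has modulus below $t^r$ only within distance $t$ of a root. Thus $\mathbb P(|\xi|<t^r|\xi_f|)\le16t$. Sum over $f$ and take $t$ to be a sufficiently small power of $1/N$. ∎

By (10) and $w_f\ge1$, the case $r=1$ gives the following rule for deterministic vectors $u,u'$:

$$\max_f|u^\top M^{-1}d_f|\,|d_f^\top M^{-1}u'|\ \text{ is large}\quad\Longrightarrow\quad u^\top M^{-1}u'\ \text{ is large}.\tag{11}$$

### B. Passing through cut nodes

**Lemma 5.** *In cases (a) and (b), $d_e^\top M^{-1}d_f$ is large for all active $e,f$. For each $v\in V_{out}$, the maximum of $|d_f^\top M^{-1}\delta_v|$ over active $f$ is large.*

*Proof.* In case (a), the first claim follows from Theorem 1 and Markov's inequality. A node $v\in V_{out}$ has no leak, so a unit current injected there leaves through its edges. One of them has voltage at least $1/(m\kappa_0)$, which gives the second claim.

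In case (b), first take $e$ and $f$ in the same block. Each component outside the block is attached to a single node of it. Eliminating the outside nodes by a Schur complement therefore leaves the Laplacian of the block plus a diagonal matrix $D\ne0$. The entries of $D$ lie in $[0,\alpha n]\subseteq[0,1]$ and depend only on outside weights. Theorem 1, applied conditionally, shows that $d_e^\top M^{-1}d_f$ is large. For a cut edge $e=f$, use $d_e^\top M^{-1}d_e\ge2/\|M\|$.

Next let $e$ be active, let $v$ be any node, and put $\phi=M^{-1}\delta_v$. We have $\alpha\sum_{t\in V_{tr}}\phi_t=1$, and by (E1) the values of $\phi$ differ by at most $n$. So each training node $t$ leaks the current

$$\alpha\phi_t\ge\frac1n-\alpha n\ge\frac1{2n}.$$

On the block of $e$, some training node has a projection different from that of $v$. A net current of at least $1/(2n)$ reaches this projection through the block. Some edge $f$ of the block thus has $|d_f^\top\phi|\ge1/(2nm\kappa_0)$. By (11), $d_e^\top M^{-1}\delta_v$ is large. This includes the second claim.

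Finally, let $e$ and $f$ be active edges in different blocks, and let $v$ be a cut node separating them. On the side of $v$ containing $e$, the vectors $M^{-1}d_f$ and $M^{-1}\delta_v$ solve the same homogeneous equations. They are determined there by their values at $v$, so

$$d_e^\top M^{-1}d_f=\frac{(d_e^\top M^{-1}\delta_v)(\delta_v^\top M^{-1}d_f)}{(M^{-1})_{vv}} .$$

This is large by the previous paragraph and (9). ∎

### C. Proof of Theorem 2

Let $\omega=\max_f|d_f^\top Y|$. The values of $Y$ differ by at most $m\omega$. At a training node, $\alpha|Y_t-y_t|=|(L(c)Y)_t|\le m\kappa_0\omega$. The assumption on the training labels now gives

$$1/m\le(m+2m\kappa_0/\alpha)\,\omega .$$

So $\omega\ge N^{-C}$, and the maximum is attained on an active edge. Apply Lemma 5 and (11) with $u=d_e$ and $u'=\alpha Sy$. This shows that $d_e^\top Y$ is large for every active $e$.

By (10), the quantity $d_e^\top Z=(M^{-1}d_e)^\top S_{out}(Y-y)$ is a polynomial of degree at most $2$ in $\tau_f$. Its coefficient of $\tau_f^2$ is

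$$w_f^2\,(d_e^\top\bar M^{-1}d_f)\,(d_f^\top\bar Y)\,\|S_{out}\bar M^{-1}d_f\|^2 .$$

Fix $v\in V_{out}$. By the second identity in (10), the modulus of this coefficient is at least

$$\xi_f=|d_e^\top M^{-1}d_f|\;|d_f^\top Y|\;(d_f^\top M^{-1}\delta_v)^2 .$$

For active $e$, the first two factors are large simultaneously for all active $f$. The maximum of the third over active $f$ is large by Lemma 5. Lemma 4 with $r=2$ shows that $d_e^\top Z$ is large. Formula (2) and a union bound finish the proof. ∎

## V. Hypergradient scarcity with limited contrast

We now allow any contrast. The first theorem gives the guarantee, and the second shows that both ratios $b/a$ and $\nu$ limit it.

**Theorem 3.** *For every connected $\mathcal G$ and every $\kappa\ge4$, there is a distribution of $c\in[1,\kappa]^E$, depending only on $\mathcal G$, $\kappa$ and $\varepsilon$, with the following property. Consider any problem in which contrast $\kappa$ is available and (a) or (b) holds. With probability at least $1-1/m$, the initialization $A=(b/\kappa)c$ satisfies*

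$$|\Gamma_e(A)|\ge N^{-C(1+m^{1+\varepsilon}/\sqrt\kappa)}\qquad\text{for every active edge }e.$$

**Theorem 4.** *Let $\mathcal G$ be the ladder with rungs $0,\dots,\ell$, where $\ell\ge2$, so that $m=3\ell+1$. Let $e$ be the last rung.*

*(i) Let $V_{tr}$ consist of the two nodes of rung $0$, and let $a>0$. For all $\lambda$, all $V_{out}$ and all $A\in[a,b]^E$,*

$$|\Gamma_e(A)|\le4\exp\big(-\ell\sqrt{a/b}\big).$$

*(ii) Let $V_{out}$ be one node of rung $0$, and let all other nodes be training nodes. Give label $1$ to the training node of rung $0$ and label $0$ to the rest. If $\nu\ge1$, then for all $A\in(0,b]^E$,*

$$|\Gamma_e(A)|\le8\nu\exp\big(-(\ell-1)/(2\sqrt\nu)\big).$$

Suppose that $\nu$ is polynomial in $m$ and that $\min(b/a,\nu)=m^\theta$. In the worst case over 2-connected graphs and labellings, the two theorems give

$$\sup_A\ \min_e|\Gamma_e(A)|=\begin{cases}\exp\big(-m^{1-\theta/2+o(1)}\big),&0<\theta<2,\\[2pt] m^{-O(1)},&\theta>2.\end{cases}$$

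Knowledge of the labels does not change these orders. Since Theorem 4 covers all admissible weights, it also applies at every iteration of training.

To prove Theorem 3, we compress the weights of Section IV by raising them to a random power. Analyticity in this power limits how small the hypergradients can become.

### A. A minimum modulus estimate

**Lemma 6.** *Let $\psi$ be holomorphic on $\{\operatorname{Re}z>0\}$, with $|\psi|\le1$. Let $x_0\ge2$ with $\psi(x_0)\neq0$, let $p\ge1$, and let $x$ be uniform on $[1,2]$. With probability at least $1-e^{-p}$,*

$$\log\frac1{|\psi(x)|}\le Cp\,x_0\log\frac1{|\psi(x_0)|},$$

*where $C$ is absolute.*

*Proof.* Factoring out the Blaschke product of the zeros $z_j$ [15, Ch. II] gives

$$-\log|\psi(x)|=U(x)+\sum_jG(x,z_j),\qquad G(x,z)=\log\Big|\frac{x+\bar z}{x-z}\Big|,$$

where $U$ is nonnegative and harmonic. Harnack's inequality gives $U(x)\le x_0U(x_0)$ on $[1,2]$.

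Put $\sigma(z)=\operatorname{Re}z/(1+|z|)^2$. For real $x$ we have $|x+\bar z|^2-|x-z|^2=4x\operatorname{Re}z$. It follows that

$$G(x_0,z)\ge\frac{2x_0\operatorname{Re}z}{(x_0+|z|)^2}\ge\frac{2\sigma(z)}{x_0},\qquad G(x,z)\le\frac{2x\operatorname{Re}z}{|x-z|^2}.$$

If $z$ is at distance at least $1/2$ from $[1,2]$, then $1+|z|\le7|x-z|$, so $G(x,z)\le C\sigma(z)$. Otherwise $\sigma(z)\ge2/49$ and $G(x,z)\le\log(5/|x-\operatorname{Re}z|)$. In both cases,

$$\|G(\cdot,z)\|_{L^p[1,2]}\le Cp\,\sigma(z)\le Cp\,x_0\,G(x_0,z).$$

Minkowski's inequality bounds the $L^p$ norm of $\log|\psi|$ by $Cp\,x_0\log(1/|\psi(x_0)|)$. Markov's inequality concludes. ∎

### B. Proof of Theorem 3

If $\kappa\ge\kappa_0$, use Theorem 2. Otherwise draw $c^0\in[1,\kappa_0]^E$ as in Section IV, and put

$$t_e=\frac{\log c_e^0}{\log\kappa_0}\in[0,1],\qquad\beta=\frac2{1+\varepsilon},\qquad c_e(z)=z^{\beta t_e}\quad(\operatorname{Re}z>0).$$

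Keep $\alpha$ fixed. Define $M(z)=L(c(z))+\alpha S$, and define $Y(z)$ and $Z(z)$ by (2).

Let $\vartheta=\arg z$. The coefficients $\alpha$ and $c_e(z)$ have arguments between $0$ and $\beta\vartheta$. Moreover, $|c_e(z)|\ge\min(1,|z|^2)\ge|z/(1+z)|^2$. Thus for every $u\in\mathbb C^V$,

$$\operatorname{Re}\big(e^{-i\beta\vartheta/2}\,u^*M(z)u\big)\ge\cos\frac{\beta\pi}4\;\Big|\frac z{1+z}\Big|^2u^*M(1)u .$$

The cosine is positive because $\beta<2$. By (9), $M(z)$ is invertible, with $\|M(z)^{-1}\|\le N^C|(1+z)/z|^2$. The product $(d_e^\top Y)(d_e^\top Z)$ contains at most three factors $M^{-1}$. For a suitable $C_1=C_1(\varepsilon)$, the functions

$$\psi_e(z)=N^{-C_1}\Big(\frac z{1+z}\Big)^6\big(d_e^\top Y(z)\big)\big(d_e^\top Z(z)\big)$$

are therefore holomorphic and bounded by $1$.

At $z_0=\kappa_0^{1/\beta}$ we have $c(z_0)=c^0$. The estimates of Section IV-C use only (a) or (b), and not the admissibility of $c^0$. So with probability at least $1-1/(2m)$, we have $|\psi_e(z_0)|\ge N^{-C}$ for all active $e$. Condition on such a $c^0$.

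Draw $x$ uniformly from $[1,2]$, set $z=x\kappa^{1/\beta}/2$, and output $c(z)$. Since $\kappa\ge4$, we have $1\le z\le\kappa^{1/\beta}$, so $c(z)\in[1,\kappa]^E$. Apply Lemma 6 to each $\psi_e$ in the variable $x$, with $p=\log(2m^2)$ and

$$x_0=2(\kappa_0/\kappa)^{1/\beta}\le C\,m^{1+2\varepsilon}/\sqrt\kappa .$$

Except with a further probability $1/(2m)$, all active edges satisfy

$$\log\frac1{|\psi_e(z)|}\le C\,\frac{m^{1+3\varepsilon}}{\sqrt\kappa}\log N .$$

By (2), $|\Gamma_e|\ge N^{-C}|\psi_e(z)|$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎

### C. Proof of Theorem 4

By (8), it suffices to bound the voltage of $Y$ across the last rung.

(i) Put $\kappa=b/a$ and rescale the weights to $[1,\kappa]$. Orient all rungs in the same direction. Let $u_k$ be the voltage across rung $\ell-k$, with the direction chosen so that $u_0\ge0$.

For $k<\ell$, the total current through the last $k+1$ rungs arrives along one rail and returns along the other. Each rail edge has resistance at least $1/\kappa$, and each rung has conductance at least $1$. By induction, all $u_k$ are nonnegative and

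$$u_{k+1}-u_k\ge\frac2\kappa\sum_{j\le k}u_j .$$

The sequence $v_k=\cosh(k/\sqrt\kappa)$ satisfies the reverse inequality. Indeed,

$$v_{k+1}-v_k=(v_1-1)(v_0+2v_1+\dots+2v_k),\qquad v_1-1\le1/\kappa .$$

Hence $u_k\ge u_0v_k$ for all $k\le\ell$. Since $u_\ell\le1$, we get $u_0\le2e^{-\ell/\sqrt\kappa}$.

(ii) Let $U$ be the set of nodes of rungs $1,\dots,\ell$. On $U$, the optimality condition for (1) reads $BY_U=r$, where $B=I+L(\nu A/b)_{UU}$. The vector $r$ is supported on rung $1$, with entries in $[0,\nu]$. The maximum degree is $3$, so the spectrum of $B$ lies in $[1,7\nu]$.

A rescaled Chebyshev polynomial gives a polynomial $q$ of degree $\ell-2$ such that

$$\max_{t\in[1,7\nu]}|1-tq(t)|\le2\Big(\frac{\sqrt{7\nu}-1}{\sqrt{7\nu}+1}\Big)^{\ell-1}\le2e^{-(\ell-1)/(2\sqrt\nu)} .$$

The same bound holds for $\|B^{-1}-q(B)\|$. The entries of $q(B)$ between rungs $1$ and $\ell$ vanish. Both values of $Y$ on the last rung therefore lie in $[0,4\nu e^{-(\ell-1)/(2\sqrt\nu)}]$. ∎

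## VI. Conclusion

With Laplacian regularization, exponential hypergradient scarcity can be removed from every active edge by the choice of weights. For 2-connected graphs, the contrast required in the worst case is $m^{2+o(1)}$. Below this threshold, the unavoidable logarithmic loss is $m^{1+o(1)}/\sqrt\kappa$. This separates the Laplacian model from finite-depth GNNs, whose starved edges remain starved under every weighting.

Our guarantees concern the exact hypergradient of the square loss at initialization. They say nothing about later iterates or test error, and the constant $C$ given by the proof is too large to be of practical use. We also do not know whether the additional factor $n^2$ in case (b) is needed.
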